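# Monotone Q-Learning for Offline Reinforcement Learning: A Tight Barrier to Optimal Sample Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pessimistic Q-learning finds an $\varepsilon$-optimal policy in one pass over $\widetilde O(H^6SC^\star/\varepsilon^2)$ offline transitions. Here $H$ is the horizon, $S$ the number of states and $C^\star$ the single-policy concentrability coefficient. Variance reduction lowers the exponent of $H$ to its minimax value $4$. We ask how much of this gap can be closed by other means.

We consider one-pass algorithms whose value estimates are monotone, nonexpansive functions of the Bellman targets they have seen. The class allows arbitrary learning rates and count-based penalties, averaging, target tables, robust losses and ensembles. We prove that on large state spaces every such algorithm needs $\widetilde\Omega(H^5SC^\star/\varepsilon^2)$ samples, whatever memory and computation it uses. Quasi-polynomially many states suffice if no single target has weight close to one. The bound is tight up to logarithmic factors: pessimistic Q-learning attains it for every $\varepsilon\in(0,H]$ once its penalty is changed from order $1/\sqrt n$ to order $1/n$.

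## 1 Introduction

In offline reinforcement learning (RL), a policy must be learned from trajectories collected in advance. Q-learning is attractive for this task because it reads each transition once and never estimates the transition kernel.

Shi et al. (2022) showed that it can also be sample-efficient when the data cover only an optimal policy. Their algorithm LCB-Q subtracts a penalty from the usual update and needs $\widetilde O(H^6SC^\star/\varepsilon^2)$ samples. Their second algorithm, LCB-Q-Advantage, saves a factor of $H^2$ for small $\varepsilon$ and is then minimax optimal. It does so by subtracting a reference value from each target and estimating the mean of the reference separately.

These upper bounds do not say whether the subtraction is needed. One could instead retune the learning rates, sharpen the penalty, average the iterates or change the loss. Such modifications typically preserve a basic property of the Bellman operator: raising a target never lowers an estimate. This paper identifies the best sample complexity compatible with that property.

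| Algorithm | Type | Sample complexity |
|---|---|---|
| VI-LCB (Li et al., 2024b) | model-based | $H^4SC^\star/\varepsilon^2$ |
| LCB-Q-Advantage (Shi et al., 2022) | not monotone | $H^4SC^\star/\varepsilon^2+H^5SC^\star/\varepsilon$ |
| LCB-Q (Shi et al., 2022) | monotone | $H^6SC^\star/\varepsilon^2$ |
| **LCB-Q with a $1/n$ penalty (Theorem 2)** | monotone | $H^5SC^\star/\varepsilon^2$ |
| lower bound (Xie et al., 2021) | all algorithms | $H^4SC^\star/\varepsilon^2$ |
| **lower bound (Theorem 1)** | monotone | $H^5SC^\star/\varepsilon^2$ |

*Table 1: Number of transitions needed for an $\varepsilon$-optimal policy, ignoring logarithmic factors. Theorem 1 requires the state space to be large in the sense of (2).*

### 1.1 Main contributions

- **A lower bound for monotone algorithms.** We prove that they need $\widetilde\Omega(H^5SC^\star/\varepsilon^2)$ samples, a factor of $H$ above the minimax rate. The update may be nonlinear, may depend on the step, the episode index and the visit counts, and may remember every past target. The bound concerns the returned policy, so a bias that does not affect decisions is not counted as an error.
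- **A matching algorithm.** Changing only the penalty of LCB-Q improves its guarantee from $H^6$ to $H^5$, with no burn-in term.

Thus the guarantee for LCB-Q can be improved within the monotone class by exactly one factor of $H$.

### 1.2 Related works

**Offline RL.** Single-policy concentrability was used for tabular problems by Rashidinejad et al. (2021) and Xie et al. (2021). Li et al. (2024b) attain the minimax rate for all $\varepsilon$ with a model-based method.

**Lower bounds for Q-learning.** The closest earlier result is due to Li et al. (2024a). They show that synchronous Q-learning with rescaled linear learning rates loses a factor of the effective horizon in estimating $Q^\star$ for discounted problems. Their proof tracks the maximization bias (Thrun and Schwartz, 1993) of that particular recursion, and needs only a constant number of states. Ours needs many states but assumes no recursion, so it also covers monotone attempts to cancel the bias. We know of no earlier lower bound for a comparable class. An analogue in numerical analysis is the order barrier for monotone difference schemes (Godunov, 1959).

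**Forgetting and variance reduction.** Jin et al. (2018) introduced the learning rate used by LCB-Q, and saved one factor of $H$ online with a Bernstein bonus. The remaining factor was removed by reference values (Zhang et al., 2020) and by momentum (Ménard et al., 2021). The latter work attributes the loss to the forgetting of old samples, and Theorem 1 turns that explanation into a lower bound. Chen et al. (2026) recently obtained optimal model-free rates at all accuracies with a generative model, again using differences of value functions.

**Borrowed tools.** Bonuses of order $1/n$ appear in the online algorithm of Lee and Oh (2025). We analyze the corresponding penalty through exponential Bellman equations, as used in risk-sensitive RL by Fei et al. (2021). The coupling in Appendix B.2 is a propagation-of-chaos argument in the sense of Sznitman (1991).

### 1.3 Notation and paper organization

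Vector inequalities are entrywise, $\mathbf 1$ is the all-ones vector, and $\|\cdot\|$ is the maximum norm. The symbol $\lesssim$ hides universal constants.

Section 2 gives the setting and Section 3 states the results. Section 4 derives them from key lemmas, which are proved in the appendices. Section 5 discusses limitations.

## 2 Background and problem formulation

### 2.1 Tabular finite-horizon MDPs

A Markov decision process (MDP) has $S$ states, $A$ actions, horizon $H$ and initial distribution $\rho$. Its transition vectors are $P_{h,s,a}$, and its rewards $r_h(s,a)\in[0,1]$ are deterministic.

For a policy $\pi$, let $V_h^\pi$ be its value function and $d_h^\pi$ its occupancy distribution at step $h$. We fix a deterministic optimal policy $\pi^\star$, with value functions $V^\star$ and $Q^\star$. A policy $\widehat\pi$ is $\varepsilon$-optimal if $V_1^\star(\rho)-V_1^{\widehat\pi}(\rho)\le\varepsilon$.

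### 2.2 Offline data and LCB-Q

The data are $K$ independent episodes $(s_h^k,a_h^k)_{h\le H}$, with their rewards, generated by a Markov behavior policy $\mu$. The sample size is $T=KH$. With the convention $0/0=0$, set
$$C^\star=\max_{h,s,a}\ d_h^{\pi^\star}(s,a)/d_h^\mu(s,a).$$

LCB-Q starts from $Q=V=0$ and reads the episodes in order, each from $h=1$ to $H$. At the $n$-th visit to $(h,s,a)$, with next state $s'$, it performs
$$
\begin{aligned}
Q_h(s,a)&\leftarrow(1-\eta_n)Q_h(s,a)+\eta_n\big\{r_h(s,a)+V_{h+1}(s')-b_n\big\},\qquad \eta_n=\tfrac{H+1}{H+n},\\
V_h(s)&\leftarrow\max\big\{V_h(s),\ \max\nolimits_{a'}Q_h(s,a')\big\}.
\end{aligned}\tag{1}
$$
If now $V_h(s)=\max_{a'}Q_h(s,a')$, it sets $\widehat\pi_h(s)$ to a maximizer. We break ties by a fixed order.

Shi et al. (2022) take $b_n=c_{\rm b}\sqrt{H^3/n}\,\log(SAT/\delta)$ with a large constant $c_{\rm b}$. After $n$ visits, the $j$-th target has weight $\eta_j^n=\eta_j\prod_{l=j+1}^n(1-\eta_l)$.

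## 3 Monotone Q-learning: algorithms and theory

### 3.1 Monotone algorithms

We allow $q\ge1$ value tables. At the start of episode $k$, each pair $(h,s)$ therefore has a value $V_h^k(s)\in[0,H]^q$, with $V_{H+1}^k=0$. A visit in episode $k$ produces the *target*
$$y=r_h(s_h^k,a_h^k)\mathbf 1+V_{h+1}^k(s_{h+1}^k)\in[0,H+1]^q.$$
The *record* of $(h,s)$ lists the episode index, action and target of each earlier visit. An algorithm consists of measurable maps $F_h$ and $G_h$ with
$$V_h^k(s)=F_h(k,\text{current record}),\qquad \widehat\pi_h(\cdot\mid s)=G_h(\text{final record}).$$
The same maps are used at all states. They may depend on $S,A,H,K,\varepsilon$ and on a bound for $C^\star$.

**Definition 1.** Let $\kappa\in(0,1]$. An algorithm is *$(q,\kappa)$-monotone* if the following hold when the targets vary and everything else is fixed.

- **(M1)** $F_h$ is nondecreasing in every coordinate of every target.
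- **(M2)** Changing each target by at most $x$ in norm changes $F_h$ by at most $x$.
- **(M3)** Changing one target by at most $x$ in norm changes $F_h$ by at most $\kappa x$.
- **(M4)** The probability that $G_h$ gives to an action is nondecreasing in the targets of that action and nonincreasing in the other targets.

Condition (M2) follows from (M1) for maps that commute with adding a constant. For $\kappa=1$, condition (M3) follows from (M2).

**Examples.**

1. *LCB-Q is $(1,\frac12)$-monotone.* Its value is the maximum of zero and all past estimates $\sum_j\eta_j^n(y_j-b_j)$. Truncating at $H$ changes nothing on actual data. For $n\le4H$ the weighted penalty is at least $H+1$, so these estimates never affect the value. For $n>4H$ we have $\eta_j^n\le2H/n\le\frac12$. The output is the action of the largest past estimate, with ties broken by time and then by action, which gives (M4).
2. *Other learning rates and losses.* Consider $Q\leftarrow Q+\eta\,g(y-b-Q)$, where $g$ is nondecreasing and 1-Lipschitz, as for the squared, Huber and expectile losses. Let $\eta\in[0,\kappa]$ and $b$ depend arbitrarily on steps, episode indices and counts. The partial derivatives in $Q$ and $y$ are nonnegative and sum to one, and the latter is at most $\kappa$. Hence every iterate satisfies (M1)–(M3).
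3. *Bernstein penalties.* Let $\bar y$ and $v$ be the mean and variance of the targets under fixed weights $p_j$. Consider $\bar y-\max\{\sqrt{cv},\,c(H+1)\}$ for $c>0$, the monotone form of Zhang et al. (2021). Its partial derivatives lie in $[0,2p_j]$ and sum to one.
4. *Post-processing.* Conditions (M1)–(M3) survive any monotone nonexpansive function of such estimates. This includes maxima, minima, log-sum-exp, Polyak averaging, delayed copies and truncation to $[0,H]$.

LCB-Q-Advantage also keeps a constant number of tables. However, its reference value enters the update with a minus sign, which violates (M1).

### 3.2 A lower bound for monotone algorithms

**Theorem 1.** *There are universal constants $c_0,c_1,c_2>0$ with the following property. Let $H\ge10$, $A\ge2$, $C\ge10$ and $0<\varepsilon\le c_0H$, and put $\ell=\log(H^2/\varepsilon)$. Suppose that*
$$\log S\ \ge\ c_1\ell\Big(q+\min\Big\{H,\frac{\ell}{1-\kappa}\Big\}\Big)\tag{2}$$
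*and*
$$T\le c_2\,\frac{H^5SC}{\varepsilon^2\ell^3}.$$
*Then for every $(q,\kappa)$-monotone algorithm there are an MDP and a behavior policy with $C^\star\le C$ such that*
$$\mathbb P\big(V_1^\star(\rho)-V_1^{\widehat\pi}(\rho)>\varepsilon\big)\ge\tfrac14 .$$

For fixed $q$ and $\kappa<1$, condition (2) holds with $\log S=O(\ell^2)$. Factors of $\log(SAT)$ are then polylogarithmic in $H^2/\varepsilon$. Hence no such algorithm has sample complexity $\widetilde O(H^{5-\alpha}SC^\star/\varepsilon^2)$ for any $\alpha>0$. Taking $\varepsilon$ polynomially small shows that an added burn-in term $\mathrm{poly}(H)SC^\star/\varepsilon$ does not help.

**Where the factor $H$ comes from.** An estimate at step $h$ uses values from step $h+1$ as they stood when each sample arrived. Following these dependencies through the horizon therefore moves backward in the dataset. With $n$ samples per state, a typical step along such a path can look back only about $n/H$ samples. Lemma 4 shows that a monotone algorithm resolves differences between actions no better than this shorter window permits, up to logarithmic factors.

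### 3.3 A matching upper bound

**Theorem 2.** *Let $\varepsilon\in(0,H]$, $\delta\in(0,1)$ and $\iota=\log(8SAT/\delta)$. Run (1) with*
$$b_n=\frac{2H^3\iota}{\varepsilon n}.$$
*There is a universal constant $c$ such that, if $T\ge cH^5SC^\star\iota^2/\varepsilon^2$, then $\widehat\pi$ is $\varepsilon$-optimal with probability at least $1-\delta$.*

The argument of Example 1 shows that this algorithm is $(1,\frac12)$-monotone when $\iota\ge4$. It takes $\varepsilon$ as an input, but needs neither $C^\star$ nor variance estimates.

## 4 Analysis

### 4.1 Analysis of the lower bound

Set
$$
L=\lfloor H/2\rfloor-2,\quad w=\frac{48\varepsilon}{H},\quad \gamma=\frac{64w}{L},\quad \sigma=\frac1{\sqrt{32L}},\quad \zeta=\frac1{\lceil100L/w\rceil},
$$
$$
\varrho=\frac{\varepsilon}{H},\qquad M=\lfloor S/2\rfloor,\qquad R=\Big\lfloor\frac{c_3H^4}{\varepsilon^2\ell^3}\Big\rfloor .
$$
We first choose $c_3$ small. We then choose $c_0$ small enough that $R\ge10$ and $L\gamma\le1/200$, and finally $c_1$ large and $c_2$ small. Note that $L\ge H/4$ and $2\zeta\le\gamma\le\sigma/2$.

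**Step 1: constructing the hard instances.** The instances $\mathcal M_{i,u}$ are indexed by $i\in\{0,1\}$ and $u\in[0,w]$. The agent chooses between a fixed lottery and a random walk, which it can steer only if $i=1$.

Name two of the actions $+1$ and $-1$, and make all others copies of $-1$. Let $[z]$ be the point of $\zeta\mathbb Z$ nearest to $z$, and let $\mathrm{clip}$ denote projection onto $[-1,1]$. From step 3 onward, each state other than a sink has a *type* $(x,\theta)$. The *position* $x$ lies in $\mathcal X=\zeta\mathbb Z\cap[-1,1]$. The *sign* $\theta\in\{\pm1\}$ is redrawn uniformly at every transition.

- At $h=1$ there is one state and no reward. Action $+1$ *enters* by moving to one of $M$ *decision states*, chosen uniformly. Action $-1$ moves to an absorbing sink with zero reward.
- At $h=2$, action $a=\pm1$ earns $\frac12+(-1)^ia\varrho$. Action $+1$ leads to position $\mathrm{clip}([U+u])$, where $U$ is uniform on $[-2,2]$. Action $-1$ leads to position $1$ with probability $(1+w)/2$, and to $-1$ otherwise.
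- For $3\le h\le L+2$ there is no reward, and positions $\pm1$ are absorbing. From any other position, action $a$ leads to $\mathrm{clip}(x+[\sigma g+i\gamma\theta a])$, where $g$ is standard normal.
- For $h\ge L+3$ the position is frozen and the reward is $(1+x)/2$.

The behavior policy enters with probability $10/C$. Afterwards it chooses uniformly between $\pm1$.

Let $d_h$ be the law of the position at step $h$ under this policy, given entry. At step $h$ we create $\lceil Md_h(x)/2\rceil$ states of each type $(x,\theta)$. A transition chooses uniformly among the states of the required type. Each of these states is thus visited at nearly the same rate $1/M$, so visit counts say almost nothing about position. At most $M+2|\mathcal X|+1\le S$ states are used per step, and the rest are unreachable.

**Lemma 1.** *Every $\mathcal M_{i,u}$ has the following properties.*

*(a) $C^\star\le C$.*

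*(b) $d_h(x)\ge\zeta^2/10$ for all $h\ge3$ and $x\in\mathcal X$.*

*(c) At each decision state, $Q_2^\star(s,+1)-Q_2^\star(s,-1)$ is at most $-5\varepsilon$ if $i=0$, and at least $5\varepsilon$ if $i=1$.*

For real $z_0,\dots,z_L$, let $\mathrm{stop}(z_0,\dots,z_L)$ be the sign of the first $z_j$ with $|z_j|\ge1$, or $z_L$ if there is none. The final position is this function of the unclipped partial sums. It is nondecreasing in every argument, since raising a path preserves a first exit at the top and lowering it preserves a first exit at the bottom.

**Step 2: replacing the dataset by a tree.** Let $\mathcal K$ be the set of entering episodes and $N=|\mathcal K|$. For small $c_2$, Markov's inequality gives
$$N\le RM/11\tag{3}$$
with probability at least $0.99$. We condition on a set $\mathcal K$ satisfying (3), and write
$$\psi_{i,u}=\mathbb E\Big[\frac1M\sum_{\text{decision states }s}\widehat\pi_2(+1\mid s)\ \Big|\ \mathcal K\Big].$$

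Consider the following random tree. Its root is a decision state with time stamp $K+1$. A node at step $h\le H$ with stamp $k$ has a child with stamp $k'$ with probability $1/M$, independently for each $k'\in\mathcal K$ with $k'<k$. Each edge carries a uniform action $\pm1$. The type of the child is drawn from the transition law of $\mathcal M_{i,u}$.

Nodes at step $H+1$ have value zero. The children of any other node form its record, to which it applies $F_h(k,\cdot)$. At the root we use reward $\frac12$ for both actions and apply $G_2$. Let $\widetilde\psi_{i,u}$ be the resulting probability of selecting $+1$.

**Lemma 2.** *Under (2) and (3), $\psi_{0,u}\ge\widetilde\psi_{0,u}-0.02$ and $\psi_{1,u}\le\widetilde\psi_{1,u}+0.02$.*

The tree can have far more than $S$ nodes, so the actual dependency graph need not resemble it. The proof uses (M3) to show that the effect of repeated states dies out.

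**Step 3: bounding the sensitivity of the tree.** Number the edges leaving each node $1,2,\dots$ from the most recent stamp to the oldest. Call this number the *rank* of the edge.

**Lemma 3.** *Under (3), with probability at least $0.999$, the ranks along every path from the root sum to less than $R$.*

Fix a tree with this property, together with its actions $a_e$. Let $\mathcal V$ be the set of nodes at steps $3,\dots,L+3$ that lie below a $+1$ edge of the root. Fix arbitrary reals $z_v$ for the nodes of $\mathcal V$ at step 3. For each edge $e=(v,v')$ within $\mathcal V$, put
$$z_{v'}=z_v+Z_e,\qquad Z_e=\sigma g_e+i\gamma\theta_va_e,\tag{4}$$
with independent standard normals $g_e$ and uniform signs $\theta_v$. Write $\mathbb E_i$ for expectation under (4).

**Lemma 4.** *Let $f:\mathbb R^{\mathcal V}\to[0,1]$ be nondecreasing, with $f(z+x\mathbf 1)\le f(z)+x/w$ for all $x\ge0$. Then*
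$$|\mathbb E_1f(z)-\mathbb E_0f(z)|\le\frac{13\gamma^2}{w\sigma}\sqrt{RL\log^3R}.$$

With our parameters, the right-hand side is at most $5000\gamma\sqrt{R\log^3R}$. Since $\gamma\lesssim\varepsilon/H^2$ and $\log R\le2\ell$, this is at most $0.01$ for small $c_3$.

**Step 4: putting the pieces together.** In the tree, condition on the stamps, the actions, the variables $U$, and everything below the $-1$ edges of the root. Their joint law does not depend on $(i,u)$. Use the variables $U$ as the starting values in (4).

Given $z\in\mathbb R^{\mathcal V}$, assign to each node of $\mathcal V$ at step $L+3$ the position obtained by applying $\mathrm{stop}$ to $z$ along its path. Give its descendants the same position. This determines all rewards. Let $\Phi(z)$ be the resulting probability that the root selects $+1$.

By (M1) and (M4), $\Phi$ is nondecreasing. It does not depend on $(i,u)$ or on the signs. Hence
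$$f(z)=\frac1w\int_0^w\Phi(z+u\mathbf 1)\,du$$
satisfies the hypotheses of Lemma 4.

In the tree of $\mathcal M_{i,u}$, the root selects $+1$ with probability $\Phi(\widehat z)$, where $\widehat z$ is built from $[U+u]$ and $[Z_e]$. We have $\|\widehat z-z-u\mathbf 1\|\le L\zeta$. By monotonicity, the average of $\Phi(\widehat z)$ over $u$ is within $L\zeta/w\le0.01$ of $f(z)$. Lemmas 2–4 now give
$$\frac1w\int_0^w(\psi_{1,u}-\psi_{0,u})\,du\le0.04+0.001+0.02+0.01<0.08 .$$
Removing the conditioning on (3) adds at most $0.01$.

Let $Y\in[0,1]$ be the probability that $\widehat\pi$ assigns to suboptimal actions, averaged over the decision states. The last bound shows that the expectations of $Y$ for $i=0$ and $i=1$, averaged over $u$, sum to at least $0.91$. Some instance therefore has $\mathbb EY\ge0.4$, and hence $\mathbb P(Y>0.2)\ge\frac14$.

By Lemma 1(c), and since the sink has value zero, $V_1^\star(\rho)-V_1^{\widehat\pi}(\rho)\ge5\varepsilon Y$. This proves Theorem 1. ∎

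### 4.2 Analysis of the upper bound

Put $\beta=\varepsilon/H^2$ and $\lambda=2H\iota/\beta$, so that $b_n=\lambda/n$. Define
$$\mathcal E^\pm_{h,s,a}(V)=\pm\beta^{-1}\log P_{h,s,a}e^{\pm\beta V}.$$
Both maps are nondecreasing in $V$. The iterates $V_h^k$ lie in $[0,H]$ and are nondecreasing in $k$. Let $k_j$ be the episode of the $j$-th visit to $(h,s,a)$.

**Lemma 5.** *With probability at least $1-\delta/2$, the estimate $Q$ of every $(h,s,a)$ after any $n\ge1$ visits satisfies*
$$\sum_{j=1}^n\eta_j^n\mathcal E^-_{h,s,a}(V_{h+1}^{k_j})-\frac{3\lambda}{n}\ \le\ Q-r_h(s,a)\ \le\ \sum_{j=1}^n\eta_j^n\mathcal E^+_{h,s,a}(V_{h+1}^{k_j}).$$

**Step 1: establishing approximate pessimism.** Write $V=V^{K+1}$ and $a=\widehat\pi_h(s)$. The value $V_h(s)$ is either zero or a past estimate of $Q_h(s,a)$. In both cases, Lemma 5 and monotonicity give
$$V_h(s)\le r_h(s,a)+\mathcal E^+_{h,s,a}(V_{h+1}).$$
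Let $\Gamma_h\in[0,H]$ be the return from step $h$. Exponentiate, iterate over $h$, and apply Hoeffding's lemma:
$$V_1(s)\le\beta^{-1}\log\mathbb E^{\widehat\pi}\big[e^{\beta\Gamma_1}\mid s_1=s\big]\le V_1^{\widehat\pi}(s)+\varepsilon/8.\tag{5}$$

**Step 2: deriving a linear recursion.** Put
$$U_h^k=e^{-\beta V_h^k},\qquad U_h^\star(s)=\mathbb E^{\pi^\star}\big[e^{-\beta\Gamma_h}\mid s_h=s\big],\qquad D_h^k=\beta^{-1}(U_h^k-U_h^\star)_+ .$$
Then $D_h^k\in[0,H]$, and $D_h^k$ is nonincreasing in $k$.

Suppose $a=\pi_h^\star(s)$ has been taken at $(h,s)$ exactly $n\ge1$ times before episode $k$. Since $V_h^k(s)$ is at least the current $Q_h(s,a)$, Lemma 5 and Jensen's inequality yield
$$e^{-3\beta\lambda/n}U_h^k(s)\le e^{-\beta r_h(s,a)}\sum_j\eta_j^nP_{h,s,a}U_{h+1}^{k_j}.$$
The left-hand side is at least $U_h^k(s)-3\beta\lambda/n$. Subtracting $U_h^\star(s)=e^{-\beta r_h(s,a)}P_{h,s,a}U_{h+1}^\star$ gives
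$$D_h^k(s)\le\sum_{j=1}^n\eta_j^nP_{h,s,a}D_{h+1}^{k_j}+\frac{3\lambda}{n}.\tag{6}$$

**Lemma 6.** *Outside a further event of probability at most $\delta/2$, inequality (6) implies $\sum_{k=1}^K\langle\rho,D_1^k\rangle\lesssim HSC^\star\lambda\iota$.*

**Step 3: bounding the suboptimality.** Let $W=-\beta^{-1}\log U_1^\star$. Then $W\le H$, and Hoeffding's lemma gives $W\ge V_1^\star-\varepsilon/8$. Since $\beta H\le1$, the mean value theorem gives $W-V_1\le eD_1^{K+1}$. Combining these facts with (5) and Lemma 6,
$$V_1^\star(\rho)-V_1^{\widehat\pi}(\rho)\le\frac\varepsilon4+\frac eK\sum_{k=1}^K\langle\rho,D_1^k\rangle\le\frac\varepsilon4+O\Big(\frac{H^5SC^\star\iota^2}{\varepsilon T}\Big).$$
This proves Theorem 2. ∎

## 5 Discussions

Among monotone one-pass algorithms with fixed $q$ and $\kappa\in[\frac12,1)$, the optimal exponent of the horizon is $5$. Of the two factors of $H$ separating the guarantees of Shi et al. (2022), one comes from the choice of penalty. Removing the other requires leaving the class, as LCB-Q-Advantage does.

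The lower bound has three limitations.

- It needs quasi-polynomially many states, and we do not know whether it holds for small $S$.
- For $\kappa=1$ it needs $\log S\gtrsim H\ell$. In that case it does not exclude a guarantee that replaces one factor of $H$ by $\log S$.
- It assumes one pass, with next states seen only through their values. Experience replay is not covered.

Whether the same barrier holds for online regret is left open.

## Appendix A. Technical lemmas

We use the following properties of the learning rates (Jin et al., 2018; see also Appendix A.1 of Shi et al., 2022). For $n\ge1$,
$$\sum_{j=1}^n\eta_j^n=1,\qquad \eta_j^n\le\frac{2H}n,\qquad \frac1n\le\sum_{j=1}^n\frac{\eta_j^n}{j}\le\frac2n,\qquad \sum_{n\ge j}\eta_j^n\le1+\frac1H.\tag{7}$$

Next, let $X_1,\dots,X_K\in[0,b]$ be adapted, with conditional means $\bar X_k$, and let $\xi\in(0,1]$. Each of the inequalities
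$$\sum_kX_k\le(1+\xi)\sum_k\bar X_k+\frac{b\iota}\xi,\qquad(1-\xi)\sum_k\bar X_k\le\sum_kX_k+\frac{b\iota}\xi\tag{8}$$
holds with probability at least $1-e^{-\iota}$. Indeed, $e^x\le1+x+x^2$ on $[-1,1]$, so the conditional mean of $e^{\pm\xi X_k/b}$ is at most $\exp((\pm\xi+\xi^2)\bar X_k/b)$. Markov's inequality applied to the resulting supermartingales gives (8).

## Appendix B. Proof of lemmas for Theorem 1

### B.1 Proof of Lemma 1

By backward induction, the optimal value at steps $h\ge3$ depends only on the position and is nondecreasing in it. We may therefore let $\pi^\star$ play $a=\theta$ at these steps.

**Part (c).** Let $m(i,u)$ be the expected final position under this policy after the decision $+1$. Symmetry gives $m(0,0)=0$. The laws of $U$ and $U+u$ are at total variation distance $u/4$, so $m(0,u)\le w/2$.

Couple the walks for $(i,u)=(0,0)$ and $(1,0)$ through the same $U$ and the same normals. The second ends at least as high as the first.

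Consider the event that $|U|\le\frac14$ and that all partial sums of the terms $\sigma g$ lie in $[-\frac14,\frac14]$. By Kolmogorov's inequality, its probability is at least $\frac18(1-16L\sigma^2)=\frac1{16}$. On this event neither walk is absorbed, and the final positions differ by at least $L(\gamma-\zeta)\ge L\gamma/2$. Hence
$$m(1,u)\ge m(1,0)\ge L\gamma/32=2w.$$

The decision $-1$ has expected final position $w$, and there are at least $H/2$ steps with reward $(1+x)/2$. The gap therefore has the stated sign, and its size is at least $Hw/8-2\varrho\ge5\varepsilon$.

**Part (a).** The decision $-1$ alone gives $d_h(\pm1)\ge(1-w)/4\ge\frac15$. If $i=0$, these are the only positions that $\pi^\star$ visits.

If $i=1$, let $p_\pm$ be the law of $[\sigma g\pm\gamma]$, and put $\alpha=\gamma/\sigma^2\le0.16$. The increment has law $p_+$ under $\pi^\star$ and law $p=(p_++p_-)/2$ under $\mu$. The Gaussian likelihood ratio gives
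$$p_+(\xi)/p(\xi)\le\sqrt{p_+(\xi)/p_-(\xi)}\le e^{\alpha(\xi+\zeta/2)}.$$
The increments of an unabsorbed path sum to at most $2$. Including a factor $2$ for the decision, the ratio of the position laws at any $|x|<1$ is at most $2e^{3\alpha}\le5$.

Given the position, the state has the same law under both policies. The current action contributes a factor $2$, and entry contributes $C/10$. Steps 1 and 2 have ratios $C/10$ and $C/5$. Thus $C^\star\le C$.

**Part (b).** It remains to treat $|x|<1$, where $d_3(x)\ge\zeta/8\ge(\zeta/8)\cos(\pi x/2)$. The behavior increment $\xi$ is symmetric, and $\mathbb E\xi^2\le3\sigma^2$. Let $\xi'$ be its projection onto $[-2,2]$. Since $\cos(\pi z/2)\le0$ for $1\le|z|\le3$,
$$\mathbb E\Big[\cos\tfrac{\pi(x-\xi)}2;\ |x-\xi|<1\Big]\ge\mathbb E\cos\tfrac{\pi(x-\xi')}2=\cos\tfrac{\pi x}2\ \mathbb E\cos\tfrac{\pi\xi'}2\ge(1-4\sigma^2)\cos\tfrac{\pi x}2 .$$
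Induction gives $d_h(x)\ge\frac\zeta8(1-4\sigma^2)^L\cos\frac{\pi x}2\ge\frac\zeta8\cdot\frac78\cdot\zeta\ge\zeta^2/10$. ∎

### B.2 Proof of Lemma 2

Fix the instance. All episodes below belong to $\mathcal K$. Put
$$\tau=\frac{\varrho}{2H},\qquad J=\min\Big\{H,\Big\lceil\frac{\log(H/\tau)}{1-\kappa}\Big\rceil\Big\}.$$
Partition $[0,H]^q$ into $B\le(H/\tau+1)^q$ cells of diameter at most $\tau$.

By Lemma 1(b), every type has at least $M_0=M\zeta^2/20$ states. If a type has $m$ states, each is visited in an episode with probability between $(1-1/m)/M$ and $1/M$.

**Step 1: constructing independent targets.** Let $\nu_{h,t}^k$ be the law of the value of a tree node with step $h$, type $t$ and stamp $k$. We construct variables $X_h^k$ for $2\le h\le H$, one episode at a time.

The *shadow value* $\widetilde V_h^k(s)$ is obtained by applying $F_h$ to the record of $(h,s)$, with each $V_{h+1}^{k'}(s_{h+1}^{k'})$ replaced by $X_h^{k'}$. Let $\mathcal F_k$ contain everything generated before episode $k$.

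Set $X_H^k=0$ and $\widetilde V_{H+1}^k=0$. For $h<H$, condition on $\mathcal F_k$, on $(s_h^k,a_h^k)$, and on the type $t$ of $s_{h+1}^k$. Then $\widetilde V_{h+1}^k(s_{h+1}^k)$ follows the empirical law of the shadow values of type $t$. Using fresh randomness, draw $X_h^k$ with conditional law $\nu_{h+1,t}^k$, so that the cells of these two variables are maximally coupled. The visit *fails* if the cells differ.

The triple $(s_h^k,a_h^k,X_h^k)$ is independent of $\mathcal F_k$. For each fixed $h$, these triples are therefore independent over $k$. This has two consequences.

- The shadow record of a state has the law of the record of a tree node, apart from the visit probability. The total variation distance is at most $N/(MM_0)$, and it is zero at decision states.
- Changing one triple changes the shadow values of at most two states at step $h$. By the Efron–Stein inequality, the fraction of a type's shadow values in any given cell has variance at most $N/M_0^2$.

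Sum over the cells, and use that the types in episode $k$ are independent of $\mathcal F_k$. This gives
$$\mathbb P(\text{the visit fails}\mid s_h^k)\le\frac N{MM_0}+\frac{B\sqrt N}{M_0}\le\frac{40RB}{\zeta^2\sqrt M}.\tag{9}$$

**Step 2: controlling the spread of errors.** We define $\mathcal F_k$-measurable sets of states $\mathcal B_{h,j}^k$ for $h\ge3$ and $0\le j\le J$. They are empty if $j=0$ or $h=H+1$.

A visit at step $h$ of episode $k$ is *$j$-bad* if $s_{h+1}^k\in\mathcal B_{h+1,j}^k$. For $j\ge1$, a state belongs to $\mathcal B_{h,j}^k$ if its visits before episode $k$ include

- a failed visit, or
- a $(j-1)$-bad visit, or
- two $J$-bad visits.

These sets grow with $k$.

Let $e_{h,j}=H\kappa^j$ if $j\le H-h$, and $e_{h,j}=0$ otherwise. Then $\kappa e_{h+1,j-1}=e_{h,j}$, and the choice of $J$ gives $e_{h,J}\le\tau$. We claim that
$$s\notin\mathcal B_{h,j}^k\quad\Longrightarrow\quad\|V_h^k(s)-\widetilde V_h^k(s)\|\le2(H+1-h)\tau+e_{h,j}.\tag{10}$$

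This is immediate if $j=0$ or $h=H+1$. Otherwise we use backward induction on $h$. No visit to $s$ has failed, and at most one is $J$-bad. So all targets of $s$, except possibly one, are within $2(H-h)\tau+2\tau$ of their shadow versions.

The exceptional visit is not $(j-1)$-bad, so its error exceeds this bound by at most $e_{h+1,j-1}$. Removing that excess changes $F_h$ by at most $e_{h,j}$, by (M3). Removing the remaining errors changes it by at most $2(H+1-h)\tau$, by (M2). This proves (10).

**Step 3: bounding the bad sets.** Put
$$\Lambda_0=400R^2/\zeta^4,\qquad\Lambda=300H^2\Lambda_0,\qquad\phi_j=\Lambda^{j-2J-2}.$$
Then $\phi_J^2\le\phi_0$. We also have $\log\Lambda\lesssim\ell$, $\log B\lesssim q\ell$ and $J\lesssim\min\{H,\ell/(1-\kappa)\}$. Condition (2) therefore gives $B/\sqrt M\le\phi_0$.

Let $E_h$ be the event that $|\mathcal B_{h,j}^{K+1}|\le\phi_jM$ for all $j$. The event $E_{H+1}$ always holds.

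Call a $j$-bad visit at step $h$ of episode $k$ *counted* if $|\mathcal B_{h+1,j}^k|\le\phi_jM$. On $E_{h+1}$, every bad visit at step $h$ is counted. Given $\mathcal F_k$ and $s_h^k$, the probability of a counted $j$-bad visit is at most
$$\phi_jM/M_0=20\phi_j/\zeta^2.\tag{11}$$

For $k<k'$, condition first on $\mathcal F_{k'}$. The probability that both episodes make counted $J$-bad visits to the same state is then at most $M^{-1}(20\phi_J/\zeta^2)^2$. Sum over the three ways of joining $\mathcal B_{h,j}^{K+1}$, using (9), (11) and $N\le RM$. For $j\ge1$ this gives
$$\mathbb E\big[|\mathcal B_{h,j}^{K+1}|;\,E_{h+1}\big]\le M\Lambda_0\big(B/\sqrt M+\phi_{j-1}+\phi_J^2\big)\le\frac{3\Lambda_0}{\Lambda}\,\phi_jM .$$
Markov's inequality and a union bound show that all the events $E_h$ hold with probability at least $1-3HJ\Lambda_0/\Lambda\ge0.99$.

**Step 4: comparing the decisions.** Fix a decision state. By (9) and (11), the expected number of its visits that fail or are counted $J$-bad is at most $\Lambda_0(\phi_0+\phi_J)\le0.01$. So with probability at least $0.98$, none of its visits fails or is $J$-bad. On that event, (10) gives at each of its visits
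$$\|V_3^k(s_3^k)-X_2^k\|\le2H\tau=\varrho.$$

The record with targets $\frac12\mathbf 1+X_2^k$ has exactly the law of the root's record in the tree. If $i=0$, the rewards $\frac12\pm\varrho$ make the actual targets of $+1$ at least these targets, and the actual targets of $-1$ at most these targets. If $i=1$, both inequalities are reversed. Condition (M4) completes the proof. ∎

### B.3 Proof of Lemma 3

If some path has rank sum at least $R$, then some path has rank sum exactly $R$. To see this, stop the path when its sum first reaches or exceeds $R$, and replace its last edge by a sibling of smaller rank if necessary.

There are $2^{R-1}$ sequences of positive integers with sum $R$. Fix one, and search for the corresponding path by scanning $\mathcal K$ backward in time. Move to a child whenever the required rank is reached. Each index is examined at most once, and yields an edge independently with probability $1/M$.

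The path exists only if there are $R$ successes. By (3), this has probability at most $\binom NRM^{-R}\le(e/11)^R$. The union bound gives $(2e/11)^R\le2^{-R}\le0.001$. ∎

### B.4 Proof of Lemma 4

The hypotheses make $f$ Lipschitz, and they are preserved by convolution with a smooth probability kernel. We may therefore assume that $f$ is smooth, with
$$\partial_vf\ge0,\qquad\sum_{v\in\mathcal V}\partial_vf\le1/w.\tag{12}$$

**Step 1: switching on the drift from recent to old.** We pass from $i=0$ to $i=1$ in stages $m=0,\dots,\lfloor\log_2R\rfloor$. Let $I_m$ be the set of edges within $\mathcal V$ whose rank lies in $[2^m,2^{m+1})$. Write $v(e)$ for the parent endpoint of $e$.

During stage $m$, set $Z_e=\sigma g_e+\gamma_e\theta_{v(e)}a_e$. Here $\gamma_e=\gamma$ for ranks below $2^m$, $\gamma_e=t$ on $I_m$, and $\gamma_e=0$ for larger ranks. The parameter $t$ runs from $0$ to $\gamma$.

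The gradient of $f$ depends on the signs only through $Z$. Putting $\widehat\theta_v=\mathbb E[\theta_v\mid Z]$, we obtain
$$\frac d{dt}\mathbb Ef=\mathbb E\sum_{v\in\mathcal V}\partial_vf\sum_{e\in I_m\cap\,\mathrm{path}(v)}a_e\widehat\theta_{v(e)}.$$
By (12),
$$\Big|\frac d{dt}\mathbb Ef\Big|\le\frac1w\,\mathbb E\max_{v\in\mathcal V}\sum_{e\in I_m\cap\,\mathrm{path}(v)}|\widehat\theta_{v(e)}|.\tag{13}$$

**Step 2: bounding the posterior means.** Only the edges leaving $v$ carry information about $\theta_v$. Bayes' rule gives
$$\widehat\theta_v=\tanh\Big(\sum_{e:\,v(e)=v}\frac{\gamma_ea_eZ_e}{\sigma^2}\Big)=\tanh\big(\theta_v\chi_v^2+\chi_vW_v\big),\qquad\chi_v^2=\sum_{e:\,v(e)=v}\frac{\gamma_e^2}{\sigma^2},$$
where the $W_v$ are independent standard normals.

Old edges have no drift yet, so $\chi_v\le\chi:=2^{(m+1)/2}\gamma/\sigma$. Since $|\tanh x|\le\min\{1,|x|\}$, considering $\chi\le1$ and $\chi>1$ separately gives
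$$|\widehat\theta_v|\le\chi(1+|W_v|).$$

**Step 3: summing along a path.** There are at most $R^{L+1}$ nodes in $\mathcal V$, and each path has at most $L$ edges within $\mathcal V$. The sums below range over these edges. Using $\mathbb Ee^{W_v^2/4}=\sqrt2$ and Jensen's inequality,
$$\mathbb E\max_v\sum_{e\in\mathrm{path}(v)}W_{v(e)}^2\le4\log\big(R^{L+1}2^{L/2}\big)\le10L\log R .$$
The same expectation with $(1+|W|)^2$ in place of $W^2$ is therefore at most $21L\log R$.

Since ranks sum to less than $R$, a path contains at most $R/2^m$ edges of $I_m$. Applying the Cauchy–Schwarz inequality in (13) yields
$$\Big|\frac d{dt}\mathbb Ef\Big|\le\frac\chi w\sqrt{\frac R{2^m}}\sqrt{21L\log R}=\frac{\gamma}{w\sigma}\sqrt{42RL\log R}.$$
There are at most $2\log R$ stages, each of length $\gamma$. As $2\sqrt{42}<13$, the lemma follows. ∎

## Appendix C. Proof of lemmas for Theorem 2

### C.1 Proof of Lemma 5

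Fix $(h,s,a,n)$ and a sign. Put
$$\Xi_j=\pm\big(V_{h+1}^{k_j}(s_{h+1}^{k_j})-\mathcal E^\pm_{h,s,a}(V_{h+1}^{k_j})\big),$$
with $\Xi_j=0$ if the $j$-th visit never occurs. Conditionally on the history before that transition, $e^{\beta\Xi_j}$ has mean one.

Let $t=\beta n/(2H)$. By (7), $t\eta_j^n\le\beta$. Jensen's inequality then shows that $e^{t\eta_j^n\Xi_j}$ has conditional mean at most one. Hence
$$\sum_j\eta_j^n\Xi_j\le\iota/t=\lambda/n$$
with probability at least $1-e^{-\iota}$. A union bound over the $2SAT$ choices costs at most $\delta/4$.

Unrolling (1) gives
$$Q=r_h(s,a)+\sum_j\eta_j^n\big(V_{h+1}^{k_j}(s_{h+1}^{k_j})-b_j\big).$$
By (7), $\sum_j\eta_j^nb_j\in[\lambda/n,2\lambda/n]$, and both inequalities follow. ∎

### C.2 Proof of Lemma 6

We use the importance-weighted regrouping of Shi et al. (2022). Fix $h$, and put $\omega=d_h^{\pi^\star}/d_h^\mu\le C^\star$. Define
$$X_k=\omega(s_h^k,a_h^k)D_h^k(s_h^k),\qquad Y_k=\omega(s_h^k,a_h^k)P_{h,s_h^k,a_h^k}D_{h+1}^k,\qquad\Sigma_h=\sum_{k=1}^K\langle d_h^{\pi^\star},D_h^k\rangle .$$
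Both $X_k$ and $Y_k$ lie in $[0,C^\star H]$. Their conditional means, given the earlier episodes, sum to $\Sigma_h$ and $\Sigma_{h+1}$ respectively.

At most $S$ pairs have $\omega>0$. For each of them, bound $D_h^k(s)$ by $H$ at the first visit and by (6) at later visits. The last inequality in (7) then gives
$$\sum_kX_k\le\Big(1+\frac1H\Big)\sum_kY_k+SC^\star\big(H+3\lambda(1+\log K)\big).$$

Apply (8) with $\xi=1/(2H)$ to both sums and to every $h$. The total failure probability is at most $2He^{-\iota}\le\delta/2$. Since $\lambda\ge2H^2\iota$, we obtain
$$\Sigma_h\le(1+1/H)^3\,\Sigma_{h+1}+O(SC^\star\lambda\iota).$$
Iterating from $\Sigma_{H+1}=0$ proves the lemma. ∎
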